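\documentclass[onecolumn,draftcls,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Crs}{C_{\mathrm{rs}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Large-Spreading Analysis of Optimal Joint Channel and Data Estimation
for MIMO DS-CDMA Systems with Arbitrarily Many Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper evaluates the spectral efficiency of optimal joint channel and data
estimation for multiple-input multiple-output (MIMO) direct-sequence
code-division multiple-access (DS-CDMA) systems with no channel state
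information. Gaussian random spreading, independent Rayleigh block fading, and
bounded input symbols are assumed. For independent symbols, the spectral
efficiency per chip and receive antenna is proved to be within $cL^{-\gamma}$
of a variational formula that involves only single-user channels. Here $L$ is
the spreading factor, $\gamma>0$ is a small absolute constant, and $c$ depends
only on the peak received signal-to-noise ratio. The bound holds for all
numbers of users and antennas and for all coherence times. It therefore covers
massive MIMO systems, in which these quantities grow in proportion and the
receiver faces a matrix factorization problem of extensive rank. For
identically distributed symbols, the formula then reduces to an explicit
expression in two variables, of the form predicted by the replica method for
bilinear inference. This expression is exact if $L$ tends to infinity, however
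slowly. For constant-modulus symbols and a range of parameters, it is shown to
be in error by at least a constant times $1/L$ for every fixed $L$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{andom} spreading and multiple antennas are two ways of letting
many users share an uplink. They are combined in multiple-input multiple-output
(MIMO) direct-sequence code-division multiple-access (DS-CDMA) systems. The
number of channel coefficients in such a system can be comparable to the number
of samples received in one fading block. Pilot symbols then consume a sizable
part of the block, and it pays to estimate the channel and the data jointly.
The benchmark for joint estimation is the mutual information with no channel
state information (CSI), called the constrained capacity.

The case of perfect CSI is well understood when the number of users and the
spreading factor $L$ grow in proportion. Gaussian inputs were treated in
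\cite{Verdu99}. For general inputs, the replica method predicted that the
channel decouples into single-user channels \cite{Tanaka02,Guo05}. For the
basic scalar model, the prediction was shown to be an upper bound in
\cite{Korada10} and to be exact in \cite{Reeves19,Barbier20}. Vector signals of
fixed dimension have been studied by the replica method \cite{Zhu17} and by
interpolation \cite{Aubin18,Barbier21}.

For the no-CSI case, Evans and Tse \cite{Evans00} analyzed linear receivers.
Takeuchi, Vehkaper\"a, Tanaka, and M\"uller \cite{Takeuchi12} used the replica
method to evaluate a lower bound on the constrained capacity, based on linear
channel estimation and successive decoding. They left the constrained capacity
itself unevaluated. They also kept the number of antennas and the coherence
time fixed as $L\to\infty$, noting that a many-antenna limit could be taken
afterwards. That order of limits describes a system whose spreading factor is
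far larger than its array. In massive MIMO systems \cite{Marzetta10} the
opposite holds.

When the numbers of users and antennas and the coherence time grow in
proportion, joint estimation becomes a matrix factorization problem of
extensive rank. Replica analyses \cite{Kabashima16,Wen16} predicted that this
problem decouples into two scalar channels, one for the data and one for the
fading. Maillard et al.\ \cite{Maillard22} later found that these analyses
neglect terms that do not vanish. Rigorous mean-field formulas with growing
rank were obtained for directly observed matrix products of sublinear rank
\cite{Reeves20,Barbier24}. Cavaliere et al.\ \cite{Cavaliere25} argued by the
replica method that mean-field theory becomes exact for sparsely sampled
products, also when each observation has its own random coefficients. In a
DS-CDMA system, by contrast, each chip is shared by all receive antennas.

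The goal of this paper is to show that the spreading factor is the only
parameter that has to be large. We assume Gaussian spreading, independent
Rayleigh block fading, and bounded inputs, and we measure the constrained
capacity per chip and receive antenna. We prove three results, which are
summarized in Table~\ref{table}.
\begin{itemize}
\item For independent symbols, as in \cite{Takeuchi12}, the constrained
capacity is within $cL^{-\gamma}$ of a decoupled formula, whatever the other
system dimensions are. Dependent symbols within a stream are allowed if the
coherence time is small compared to the number of streams
(Theorem~\ref{theorem}).
\item For independent and identically distributed (i.i.d.) symbols, the formula
has an explicit many-antenna limit, of the form predicted in
\cite{Kabashima16,Wen16}. Hence any diverging amount of spreading makes that
prediction exact (Proposition~\ref{prop_many}).
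\item No fixed amount of spreading suffices. For constant-modulus symbols and a
range of parameters, the error in the many-antenna limit is at least $c'/L$
(Proposition~\ref{prop_sharp}).
\end{itemize}

\begin{table}[t]
\caption{Error of the decoupled formula for independent bounded symbols, with
$K$ streams, $N$ receive antennas, and coherence time $T$.}
\label{table}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
regime & $L$ & $K$, $N$, $T$ & error \\ \hline\hline
large-system limit \cite{Takeuchi12} & $\to\infty$ & $K/L$, $N$, $T$ fixed & $\to0$ \\ \hline
any finite system & arbitrary & arbitrary & $\le cL^{-\gamma}$ \\ \hline
many-antenna limit & fixed & $\to\infty$ in proportion & $\ge c'/L$ for some parameters \\ \hline
\end{tabular}
\end{table}

The proof adds measurements a few at a time, as in \cite{Reeves19}. It controls
fluctuations only at points where a smooth function touches the mutual
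information, as in the Hamilton--Jacobi approach \cite{Mourrat20,Chen22}. For a
fixed number $N$ of antennas and a fixed coherence time $T$, one would expect
such methods to give the limit. The difficulty is uniformity. The order
parameters are $T$ overlap matrices of size $N\times N$, and for $N>L$ they
have more entries than there are received samples. We deal with this by a
dimension-free bound on the information carried by one chip, and by showing
that the $T$ matrices lie close to a common subspace of small dimension.

The rest of the paper is arranged as follows. Section~\ref{sec_model} gives the
channel model, and Section~\ref{sec_opt} defines the constrained capacity and
the decoupled formula. Section~\ref{sec_main} states the main results, and
Section~\ref{sec_conc} concludes. The proofs are in the appendices.

\subsection{Notation}
Information is measured in nats, and $D(\cdot\|\cdot)$ is the Kullback--Leibler
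divergence. For a matrix $A$, we write $A^{*}$ for the conjugate transpose and
$\|A\|$, $\|A\|_{\op}$, and $\|A\|_1$ for the Frobenius, operator, and nuclear
norms. For a family $A=(A_t)$, we put $\|A\|^2=\sum_t\|A_t\|^2$. The negative
part of a Hermitian matrix is $A_-\succeq0$. A complex random array is called
\emph{standard} if its entries are independent $\mathcal{CN}(0,1)$ variables.
The letter $c$ denotes positive constants that depend only on the number $\rho$
in Assumption~\ref{assumption}, and that may change from line to line. We put
$\psi(r)=r-1-\ln r$. For $e\ge0$,
\begin{equation}\label{dual}
\ln(1+e)=\min_{r>0}\{re+\psi(r)\},
\end{equation}
and the minimum is attained at $r=1/(1+e)$.

\section{MIMO DS-CDMA Channel}\label{sec_model}
We use the synchronous uplink of \cite{Takeuchi12}, in which every transmit
antenna sends its own stream with its own spreading sequence. Let $K$ be the
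total number of streams and $N$ the number of receive antennas. A fading block
consists of $T$ symbol periods of $L$ chips each. The $L\times N$ matrix
received in period $t$ is
\begin{equation}\label{model}
Y_t=\frac1{\sqrt K}S_tX_t+W_t,\qquad X_t=\diag(u_{t,1},\ldots,u_{t,K})H .
\end{equation}
The spreading matrices $S_t\in\mathbb C^{L\times K}$, the channel matrix
$H\in\mathbb C^{K\times N}$, and the noise matrices $W_t$ are standard. They
are independent of each other and of the input symbols $U=(u_{t,k})$. The
receiver knows $S=(S_t)$ but not $H$. We write $h_k$ for the $k$th row of $H$
and $u_k=(u_{1,k},\ldots,u_{T,k})$.

\begin{assumption}\label{assumption}
The vectors $u_1,\ldots,u_K$ are independent, and $|u_{t,k}|^2\le\rho$ for all
$t$ and $k$.
\end{assumption}

The streams need not have the same distribution, and pilot symbols are included
as deterministic entries. The number $\rho$ is the peak signal-to-noise ratio
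(SNR) at a receive antenna, summed over the streams. The system of
\cite{Takeuchi12} with $M$ antennas per user, load $\beta$, power $P$, and
noise variance $N_0$ has $K=\beta LM$ and $\rho=\beta P/N_0$.

\section{Optimal Joint Channel and Data Estimation}\label{sec_opt}
\subsection{Constrained Capacity}
With coding over independent fading blocks, the optimal receiver achieves the
sum rate
\begin{equation}
C=\frac1{LTN}I(U;Y|S)
\end{equation}
per chip and receive antenna. Since $Y$ depends on $(U,H)$ only through
$X=(X_t)$, the chain rule gives
\begin{equation}\label{chain}
I(U;Y|S)=I(X;Y|S)-I(H;Y|U,S).
\end{equation}
The first term is the hard one, because both factors of $X$ are unknown.

\subsection{Decoupled Channel}
For $r=(r_1,\ldots,r_T)\in(0,1]^T$, consider the single-user channels with no
CSI
\begin{equation}\label{simo}
\underline y_{t,k}=\sqrt{\frac{Lr_t}K}\,u_{t,k}h_k+\underline w_{t,k},
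\qquad t=1,\ldots,T,
\end{equation}
with standard noise. Let $\underline Y_k$ be the $T$ outputs for stream $k$.
The number $r_t$ plays the role of the multiuser efficiency in period $t$.

\begin{definition}
The decoupled, or replica-symmetric, spectral efficiency is
$\Crs=\min_r\Phi(r)-\min_r\Phi_0(r)$, where the minima are over $(0,1]^T$ and
\begin{align}
\Phi(r)&=\frac1{LTN}\sum_{k=1}^KI(u_k,h_k;\underline Y_k)
+\frac1T\sum_{t=1}^T\psi(r_t),\\
\Phi_0(r)&=\frac1{LT}\sum_{k=1}^K\E\ln\Bigl(1+\frac LK\sum_{t=1}^Tr_t|u_{t,k}|^2\Bigr)
+\frac1T\sum_{t=1}^T\psi(r_t).\label{Phi0}
\end{align}
\end{definition}

The function $\Phi_0$ is obtained from $\Phi$ by replacing
$I(u_k,h_k;\underline Y_k)$ with $I(h_k;\underline Y_k|u_k)$. Therefore
\begin{equation}\label{easy}
0\le\Crs\le\max_r\frac1{LTN}\sum_kI(u_k;\underline Y_k)\le\rho .
\end{equation}

\section{Main Results}\label{sec_main}
\subsection{Large-Spreading Analysis}
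\begin{theorem}\label{theorem}
Suppose that Assumption~\ref{assumption} holds, and let $\gamma=2^{-11}$. There
is a constant $c$, depending only on $\rho$, such that for all $K$, $L$, $N$,
and $T$,
\begin{equation}\label{main1}
|C-\Crs|\le c\Bigl(\frac1L+\frac TK\Bigr)^{\gamma}.
\end{equation}
If, in addition, all symbols $u_{t,k}$ are independent, then
\begin{equation}\label{main2}
|C-\Crs|\le cL^{-\gamma}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_theorem}, which relies on Lemma~\ref{lemma_core} below.
\end{IEEEproof}

Neither replica symmetry nor self-averaging is assumed, and $\Phi$ may have
several local minima. The exponent has not been optimized, and the bound is not
meant for numerical use. Its point is that $K$, $N$, and $T$ do not appear in
(\ref{main2}). The error is additive, so the theorem is informative when $C$
does not vanish. This requires that $K/(LN)$ be not too small and $K/(LT)$ not
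too large. For fixed $N$ and $T$, the theorem gives the limit of the constrained
capacity that was bounded from below in \cite{Takeuchi12}.

\begin{remark}\label{remark_cap}
The bound (\ref{main1}) is uniform in the input distributions. Hence, for
independently encoded streams with a common bounded input set, the sum capacity
is within the same error of the supremum of $\Crs$. A single distribution
suffices in that supremum, since averaging the $K$ distributions leaves $\Phi_0$
unchanged and does not decrease $\Phi$. For phase-shift keying (PSK), i.i.d.\
uniform symbols without pilots maximize $C$ exactly. Indeed, $C$ is concave in
the law of $U$, and a rotation of one symbol is absorbed by its spreading
sequence.
\end{remark}

The main step is the following evaluation of the first term in (\ref{chain}).

\begin{lemma}\label{lemma_core}
Suppose that Assumption~\ref{assumption} holds, that $L\le K^2$, and that
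\begin{equation}\label{eps}
\epsilon=\frac1L+\frac N{LT}+\frac{N+T}K\le1 .
\end{equation}
Then $|I(X;Y|S)/(LTN)-\min_r\Phi(r)|\le c\,\epsilon^{1/512}$.
\end{lemma}
\begin{IEEEproof}
See Appendices~\ref{app_core}--\ref{app_overlap}.
\end{IEEEproof}

The idea is to trade the chips, one per period at a time, for decoupled
observations. The trade is fair if the unpredictable part of a new chip has
nearly the entropy of white Gaussian noise. We bound the entropy deficit by
nuclear norms of overlap matrices, so that no control of their operator norms
is needed. We then show that these matrices can be tested with only about
$N^2+T$ parameters. This is much less than the number $LTN$ of received
samples, even when $L$ is much smaller than $N$.

\subsection{Many-Antenna Limit}
By the many-antenna limit we mean that $K,N,T\to\infty$ with
\begin{equation}
\frac K{LN}\to\alpha\in(0,\infty),\qquad\frac K{LT}\to\kappa\in(0,\infty).
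\end{equation}
The spreading factor may be fixed or may vary. The number $\alpha$ is the load
per received dimension, and $\kappa$ is the fraction of the block that
orthogonal pilots would occupy. For a symbol $u$ and an independent
$w\sim\mathcal{CN}(0,1)$, put $p=\E|u|^2$ and
$i(\lambda)=I(u;\sqrt\lambda u+w)$.

\begin{proposition}\label{prop_many}
Suppose that the symbols are i.i.d.\ copies of a fixed variable $u$ with
$|u|^2\le\rho$. Let $\Psi(r,m)=prm+\psi(r)+\kappa\psi(m)$, and
\begin{equation}\label{Cinf}
C_\infty=\min_{r,m\in(0,1]}\Bigl\{\alpha\,i\Bigl(\frac{r(1-m)}\alpha\Bigr)
+\Psi(r,m)\Bigr\}-\min_{r,m\in(0,1]}\Psi(r,m).
\end{equation}
Then $\Crs\to C_\infty$ in the many-antenna limit. Consequently,
$\limsup|C-C_\infty|\le cL^{-\gamma}$ for fixed $L$, and $C\to C_\infty$ if
$L\to\infty$ at any rate.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app_many}.
\end{IEEEproof}

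The stationary points of the first problem in (\ref{Cinf}) satisfy
\begin{equation}
\frac1r=1+pm+(1-m)v,\qquad\frac1m=1+\frac{r(p-v)}\kappa,\qquad
v=i'\Bigl(\frac{r(1-m)}\alpha\Bigr).
\end{equation}
Here $v$ and $m$ are the mean-squared errors in two scalar Gaussian channels,
for a data symbol and for a fading coefficient. These equations have the form
obtained heuristically for matrix factorization in \cite{Kabashima16,Wen16}. By
Remark~\ref{remark_cap}, (\ref{Cinf}) with uniform PSK symbols is the limiting
sum capacity for that alphabet when $L\to\infty$.

\begin{remark}
Let $u$ be a fixed finitely supported variable scaled to power $p$, and let
$\kappa<1$. As $p\to\infty$, $C_\infty$ tends to $\alpha$ times the entropy of
$u$, so that no training overhead remains. To see this, note that the first
minimizer in (\ref{Cinf}) has $\Psi\le\kappa\ln p+O(1)$, whereas (\ref{dual})
gives $\Psi\ge\ln(1+p)-pr(1-m)$. Thus $pr(1-m)\to\infty$.
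\end{remark}

\subsection{Necessity of Spreading}
Large numbers of users and antennas do not make up for a fixed spreading
factor.

\begin{proposition}\label{prop_sharp}
Suppose that the symbols are i.i.d.\ with $\E u=0$ and $|u|^2=p>0$, and that
$4p^2\le\alpha\kappa$ and $4\kappa<\alpha$. There is a constant $c'>0$,
depending only on $p$, $\alpha$, and $\kappa$, such that for every fixed
$L\ge1$,
\begin{equation}
\limsup C\le C_\infty-\frac{c'}L
\end{equation}
in the many-antenna limit.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app_sharp}.
\end{IEEEproof}

In particular, (\ref{main2}) cannot hold with any exponent $\gamma>1$.

\section{Conclusions}\label{sec_conc}
We have evaluated the constrained capacity of MIMO DS-CDMA systems with no CSI,
for Gaussian spreading, Rayleigh block fading, and independent bounded symbols.
At a given peak SNR, the error of the decoupled formula per received dimension
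is controlled by the spreading factor alone. In the many-antenna limit with
i.i.d.\ symbols, the mean-field formula for bilinear inference is exact when
the spreading factor diverges, and it can fail for every fixed spreading factor.

Three questions remain open: the best exponent in (\ref{main2}), the extension
to non-Gaussian chips, and the extent to which receivers of low complexity can
approach (\ref{Cinf}).

\appendices
\section{Proof of Lemma~\ref{lemma_core}}\label{app_core}
\subsection{Formulation}
The hypotheses of Lemma~\ref{lemma_core} are in force in
Appendices~\ref{app_core} and~\ref{app_overlap}. A \emph{side observation} of
strength $R\in[0,\infty)^T$ consists of the matrices $\sqrt{R_t/K}X_t$ in fresh
standard noise. Two side observations of strengths $R$ and $R'$ are equivalent
to one of strength $R+R'$. A \emph{round} consists of one row of $S_t$ and of
$Y_t$ for every $t$. Rounds are i.i.d.\ given $X$, and we allow any number of
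them. Let $\F(\ell,R)$ consist of $\ell$ rounds and a side observation of
strength $R$, and put
\begin{equation}
f(\ell,R)=I(X;\F(\ell,R)),\qquad
e_t(\ell,R)=\frac1{KN}\E\bigl\|X_t-\E[X_t|\F(\ell,R)]\bigr\|^2 .
\end{equation}
Thus $f(L,0)=I(X;Y|S)$ and $LTN\Phi(r)=f(0,Lr)+LN\sum_t\psi(r_t)$.

We use the following standard facts. The function $f$ is concave in $\ell$. The
errors $e_t\in[0,\rho]$ are nonincreasing in $\ell$ and $R$, and
$\partial f/\partial R_t=Ne_t$ \cite{GSV05}. Finally, let $\mathcal G$ be any
data, let $\mathcal D$ be a linear map determined by $\mathcal G$, and let $W'$
be fresh standard noise. Then
\begin{equation}\label{linear}
I(X;\mathcal DX+W'|\mathcal G)\le\E\|\mathcal D(X-\E[X|\mathcal G])\|^2 .
\end{equation}

\subsection{Upper Bound}
Fix $r\in(0,1]^T$ and put $b(\ell,j)=N\sum_tr_te_t(\ell,jr)\in[0,\rho NT]$.
Since Gaussian variables maximize entropy, (\ref{dual}) gives
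\begin{equation}
f(\ell+1,jr)-f(\ell,jr)\le N\sum_t\ln(1+e_t(\ell,jr))
\le b(\ell,j)+N\sum_t\psi(r_t).
\end{equation}
Moreover, $f(\ell,(j+1)r)-f(\ell,jr)\ge b(\ell,j+1)$. Hence
\begin{equation}
f(\ell+1,jr)\le f(\ell,(j+1)r)+N\sum_t\psi(r_t)+b(\ell,j)-b(\ell,j+1).
\end{equation}
Sum this over $\ell=0,\ldots,L-1$ with $j=L-1-\ell+d$, and average over
$d=0,\ldots,d_0-1$. For each $\ell$ the differences of $b$ telescope in $d$.
Using $f(L,0)\le f(L,dr)$ and $f(0,(L+d)r)\le f(0,Lr)+\rho NTd$, we obtain
\begin{equation}
f(L,0)\le LTN\Phi(r)+\rho NT(d_0+L/d_0).
\end{equation}
The choice $d_0=\lceil\sqrt L\rceil$ proves the upper bound.

\subsection{Lower Bound}
Put $\mu=\epsilon^{1/8}L$. We call $(\ell,R)$ \emph{regular} if $\ell\le L$,
$\max_tR_t\le2L$, and for all $\delta>0$,
\begin{equation}\label{regular}
f(\ell,R+\delta\mathbf 1)-f(\ell,R)\ge N\delta\sum_te_t(\ell,R)
-(1+\rho)^2NT\frac{\delta^2}\mu ,
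\end{equation}
where $\mathbf 1$ is the all-one vector. We need two lemmas, which are proved
in Appendices~\ref{app_chip} and~\ref{app_overlap}.

\begin{lemma}\label{lemma_chip}
Let $\Delta=(\Delta_t)$ be any random family of $K\times N$ matrices with
$\E\|\Delta\|^2<\infty$. Let $y_t=K^{-1/2}s_t\Delta_t+w_t$, where $s_t$ and
$w_t$ are fresh standard row vectors. Let $\Delta'$ be a conditionally
independent copy of $\Delta$ given $(s,y)$. For every $a>0$,
\begin{equation}
I(\Delta;y|s)\ge\sum_t\E\ln\det\Bigl(I+\frac{\Delta_t^*\Delta_t}K\Bigr)
-a\E\|y\|^2-\frac2a\sum_t\E\Bigl\|\frac{\Delta_t^*\Delta_t'}K\Bigr\|_1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lemma_overlap}
Let $(\ell,R)$ be regular, and put $\F=\F(\ell,R)$, $e_t=e_t(\ell,R)$, and
$\hat X=\E[X|\F]$. Let $(U',H')$ have the law of $(U,H)$, and suppose that the
corresponding $X'$ satisfies $I(X;X'|\F)\le2\rho NT$. Then $\Delta=X-\hat X$
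and $\Delta'=X'-\hat X$ satisfy
\begin{equation}
\sum_t\E\Bigl\|\frac{\Delta_t^*\Delta_t'}K\Bigr\|_1
+\sum_t\E\Bigl\|\frac{\Delta_t^*\Delta_t}K-e_tI\Bigr\|_1\le cNT\epsilon^{1/256}.
\end{equation}
\end{lemma}

For $0\le\ell\le L$, put $\mu_\ell=L+\mu-\ell$ and
\begin{equation}
\phi(\ell)=\min_{r\in(0,\infty)^T}\Bigl\{f(\ell,\mu_\ell r)
+N\mu_\ell\sum_t\psi(r_t)\Bigr\}.
\end{equation}
The minimum exists and is attained in $(0,1]^T$. Clearly
\begin{equation}\label{ends}
\phi(0)\ge LTN\min\Phi,\qquad\phi(L)\le f(L,0)+\rho NT\mu .
\end{equation}
Fix $\ell\ge1$, let $r$ attain $\phi(\ell)$, and put $R=\mu_\ell r$ and
$e_t=e_t(\ell,R)$. Stationarity gives $r_t=1/(1+e_t)$. For $x\ge0$ we thus have
$\psi(r_t+x)\le\psi(r_t)-e_tx+(1+\rho)^2x^2$. Comparing $r$ with
$r+(\delta/\mu_\ell)\mathbf 1$ shows that $(\ell,R)$ is regular.

We now use the same $r$ as a trial point for $\phi(\ell-1)$, noting that
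$\mu_{\ell-1}r=R+r$:
\begin{align}
\phi(\ell)-\phi(\ell-1)
&\ge f(\ell,R)-f(\ell-1,R+r)-N\sum_t\psi(r_t)\nonumber\\
&\ge f(\ell,R+r)-f(\ell-1,R+r)-N\sum_t\{r_te_t+\psi(r_t)\}\nonumber\\
&\ge f(\ell+1,R+r)-f(\ell,R+r)-N\sum_t\ln(1+e_t).\label{step}
\end{align}
The last line uses concavity in $\ell$ and (\ref{dual}).

Let $\F'$ consist of $\F=\F(\ell,R)$ and a side observation of strength $r$.
Then $f(\ell+1,R+r)-f(\ell,R+r)$ is the information in one new round given
$\F'$. After subtracting the known terms $K^{-1/2}s_t\hat X_t$, this round has
the form $(s,y)$ of Lemma~\ref{lemma_chip}, with $\E\|y\|^2\le(1+\rho)NT$.
Draw $(U',H')$ from the posterior given $(\F',s,y)$. By data processing and
(\ref{linear}), $I(X;X'|\F)\le I(X;\F',s,y|\F)\le2\rho NT$.

Apply Lemma~\ref{lemma_chip} conditionally on $\F'$ with $a=\epsilon^{1/512}$,
and then Lemma~\ref{lemma_overlap}. Since
$|\ln\det(I+A)-\ln\det(I+B)|\le\|A-B\|_1$ for $A,B\succeq0$, the right-hand
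side of (\ref{step}) is at least $-cNT\epsilon^{1/512}$. Summing over $\ell$
and using (\ref{ends}) proves the lower bound.

\section{Proof of Lemma~\ref{lemma_chip}}\label{app_chip}
The argument is a weighted second-moment calculation. Let $\mathsf P$ be the
law of $\Delta$, and put $\Sigma_t=I+\Delta_t^*\Delta_t/K$ and
$Q_t=\Delta_t^*\Delta'_t/K$. Given $\Delta$ alone, the vectors $y_t$ are
independent and Gaussian with covariances $\Sigma_t$. Therefore
\begin{equation}\label{split}
I(\Delta;y|s)=\sum_t\E\ln\det\Sigma_t-\E\ln\frac{p(y|s)}{p(y|\Delta)} .
\end{equation}
Put $\varphi=(2/a)\sum_t\|Q_t\|_1$. The conditional law of $\Delta'$ is
$p(y|\Delta',s)\mathsf P(d\Delta')/p(y|s)$, so that
\begin{equation}\label{second}
\E\Bigl[\frac{p(y|s)}{p(y|\Delta)}e^{-a\|y\|^2-\varphi}\Bigr]
=\iint e^{-\varphi}\Bigl\{\int
\frac{\E_s[p(y|\Delta,s)p(y|\Delta',s)]}{p(y|\Delta)}e^{-a\|y\|^2}dy\Bigr\}
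\mathsf P(d\Delta)\mathsf P(d\Delta').
\end{equation}
Fix $\Delta$ and $\Delta'$, and let $y_t'=K^{-1/2}s_t\Delta_t'+w'_t$ with
independent noise. The fraction in braces is the conditional density of $y'$
given $y$, evaluated at $y'=y$. Given $y$, the vectors $y_t'$ are independent
and Gaussian, with means $y_t\Sigma_t^{-1}Q_t$ and some covariances
$\Theta_t\succeq I$. With $M_t=I-\Sigma_t^{-1}Q_t$, the inner integral equals
\begin{equation}\label{gaussint}
\prod_t\frac1{\det\Theta_t\,\det(M_t\Theta_t^{-1}M_t^*+aI)}
=\prod_t\frac1{\det(M_t^*M_t+a\Theta_t)}
\le\prod_t\frac1{\det(M_t^*M_t+aI)} .
\end{equation}
For every $\sigma\ge0$ we have $-\ln(\sigma^2+a)\le2|1-\sigma|/a$. By Mirsky's
inequality, the singular values of $M_t$ satisfy
$\sum_j|1-\sigma_j|\le\|\Sigma_t^{-1}Q_t\|_1\le\|Q_t\|_1$. Hence
(\ref{gaussint}) is at most $e^\varphi$, and (\ref{second}) is at most one. By
Jensen's inequality, the last expectation in (\ref{split}) is at most
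$a\E\|y\|^2+\E\varphi$. This proves the lemma.

\section{Proof of Lemma~\ref{lemma_overlap}}\label{app_overlap}
\subsection{Formulation}
We shall use the following tail bound \cite[Theorem~4.4.5]{Vershynin18}. If an
$n_1\times n_2$ matrix has independent centered Gaussian entries of variance at
most one, then its operator norm exceeds $c(\sqrt{n_1}+\sqrt{n_2}+x)$ with
probability at most $2e^{-x^2}$. In particular $\E\|H\|_{\op}^2\le cK$, because
$N\le K$.

Let $E_t=\E[\Delta_t^*\Delta_t|\F]/K$. We consider three families of
$N\times N$ matrices:
\begin{equation}\label{families}
\Xi_t=\Delta_t^*X_t'/K,\qquad\Xi_t=\Delta_t^*\hat X_t/K,\qquad\Xi_t=E_t-e_tI .
\end{equation}
We regard a family $\Xi$ as a $T\times N^2$ matrix whose $t$th row lists the
entries of $\Xi_t$, and norms of $\Xi$ refer to this matrix. It suffices to
prove, for each family, that
\begin{equation}\label{goal}
\E\|\Xi\|\le c\sqrt{NT}\,\epsilon^{1/256}.
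\end{equation}
Indeed, $\sum_t\|\Xi_t\|_1\le\sqrt{NT}\|\Xi\|$, and $\Delta_t^*\Delta_t'/K$ is
the difference of the first two families. Furthermore,
\begin{equation}
\frac{\Delta_t^*\Delta_t}K-e_tI=(E_t-e_tI)
-\frac{\Delta_t^*\hat X_t+\hat X_t^*\Delta_t}K
+\frac{X_t^*X_t-\E[X_t^*X_t|\F]}K .
\end{equation}
The rows of $X_t$ are independent, so the last term has mean squared norm at
most $2\rho^2N^2/K$. Its mean nuclear norm is thus at most $cN\sqrt\epsilon$.

\subsection{Reduction to Product Tests}
We show that (\ref{goal}) follows from
\begin{equation}\label{goal_op}
\E\|\Xi\|_{\op}\le c\sqrt{NT}\,\epsilon^{1/64}.
\end{equation}
The step is a low-rank approximation in the spirit of \cite{Frieze99}.

Let $X^{(1)}$ and $X^{(2)}$ be built from two arbitrarily dependent copies of
$(U,H)$, and put $Q_t=X_t^{(1)*}X_t^{(2)}/K$. As a $T\times N^2$ matrix,
$Q=\Upsilon\Omega/K$. Here $\Upsilon$ is a $T\times K$ matrix with entries
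bounded by $\rho$, and the $k$th row of $\Omega$ lists the entries of
$h_k^{(1)*}h_k^{(2)}$.

Let $\Gamma$ be the off-diagonal part of $\Omega\Omega^*$. Its $(k,k')$ entry
has modulus $|h_k^{(1)}h_{k'}^{(1)*}|\,|h_k^{(2)}h_{k'}^{(2)*}|$. The
Cauchy--Schwarz inequality gives
$\E\|\Gamma\|^2\le K^2\E|h_1h_2^*|^4\le4K^2N^2$. The largest diagonal entry of
$\Omega\Omega^*$ has mean at most
$\E\max_k\|h_k\|^4\le c(N+\ln K)^2\le cKN\sqrt\epsilon$. The $(J+1)$st
eigenvalue of $\Gamma$ is at most $\|\Gamma\|/\sqrt J$, so Weyl's inequality
yields
\begin{equation}
\E\,\sigma_{J+1}(\Omega)^2\le cKN(J^{-1/2}+\sqrt\epsilon).
\end{equation}
Take $J=\lceil\epsilon^{-1/64}\rceil$. Project the rows of $Q$ onto the span of
the first $J$ right singular vectors of $\Omega$. This gives $Q=Q'+Q''$ with
$\|Q'\|_1\le\sqrt J\|Q\|$ and $\|Q''\|^2\le\rho^2T\sigma_{J+1}(\Omega)^2/K$.
Also $\|Q\|\le\rho\sqrt{NT}\|H^{(1)}\|_{\op}\|H^{(2)}\|_{\op}/K$. Hence
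\begin{equation}\label{decomp}
\E\|Q'\|_1\le c\sqrt{JNT},\qquad\E\|Q''\|\le c\sqrt{NT}J^{-1/4}.
\end{equation}

The existence of a decomposition satisfying (\ref{decomp}) is preserved under
conditional expectations and under sums of boundedly many terms. The matrix
$\hat X$ is the conditional mean of a fresh posterior sample, and the family
$(e_tI)$ has rank one. Thus each family in (\ref{families}) has such a
decomposition $\Xi=\Xi'+\Xi''$. From
$\|\Xi\|^2\le\|\Xi\|_{\op}\|\Xi'\|_1+\|\Xi\|\|\Xi''\|$ we get
\begin{equation}
\E\|\Xi\|\le\bigl(\E\|\Xi\|_{\op}\,\E\|\Xi'\|_1\bigr)^{1/2}+\E\|\Xi''\| .
\end{equation}
Therefore (\ref{goal_op}) implies (\ref{goal}).

\subsection{Average over the Posterior}
We prove (\ref{goal_op}) for $\Xi_t=\Delta_t^*X''_t/K$, where $X''$ is $X'$ or
$\hat X$. Take $1/4$-nets of the unit spheres of $\mathbb C^T$ and
$\mathbb C^{N\times N}$, of sizes at most $9^{2T}$ and $9^{2N^2}$. Choose points
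$\xi$ and $B$ in these nets such that
\begin{equation}\label{net}
\|\Xi\|_{\op}\le\frac2K\,\mathrm{Re}\sum_t\xi_t\Tr(\Delta_t^*X_t''B).
\end{equation}
The data $\mathcal G=(\F,X',\xi,B)$ satisfy $I(X;\mathcal G|\F)\le c(NT+N^2)$.
By the chain rule and (\ref{linear}), the left-hand side of (\ref{regular}) is
at most
\begin{equation}
I(X;\mathcal G|\F)+N\delta\sum_te_t-\frac\delta K\E\|\E[\Delta|\mathcal G]\|^2 .
\end{equation}
Comparing with the right-hand side and optimizing over $\delta$, we find
\begin{equation}\label{genie}
\E\|\E[\Delta|\mathcal G]\|^2\le cKNT\sqrt{\frac{1+N/T}\mu}\le cKNT\epsilon^{7/16}.
\end{equation}
The family $(\xi_tX_t''B)$ is determined by $\mathcal G$. Its mean squared norm
is at most $\E\max_t\|X_t''\|_{\op}^2\le cK$. Take expectations in (\ref{net}),
condition on $\mathcal G$, and use the Cauchy--Schwarz inequality and
(\ref{genie}). This gives $\E\|\Xi\|_{\op}\le c\sqrt{NT}\epsilon^{7/32}$, which
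implies (\ref{goal_op}).

\subsection{Average over the Received Data}
It remains to treat $\Xi_t=E_t-e_tI$. Multiplying $H$ and all noise matrices on
the right by a fixed unitary matrix $O$ preserves their joint law with $(U,S)$,
and it maps $E_t$ to $O^*E_tO$. In particular $\E E_t=e_tI$. For a set
$\mathcal T$ of periods, put $\Xi_{\mathcal T}=\sum_{t\in\mathcal T}\Xi_t$. We
shall prove
\begin{equation}\label{oneside}
\E\max_{\mathcal T}\Tr(\Xi_{\mathcal T})_-\le cNT\epsilon^{1/16}.
\end{equation}

Let us first deduce (\ref{goal_op}). We have
$\|\Xi_{\mathcal T}\|_1=\Tr\Xi_{\mathcal T}+2\Tr(\Xi_{\mathcal T})_-$. Since
$\E\Tr\Xi_t=0$,
\begin{equation}
\E\max_{\mathcal T}\Tr\Xi_{\mathcal T}=\E\sum_t(\Tr\Xi_t)_-
\le\E\max_{\mathcal T}\Tr(\Xi_{\mathcal T})_- .
\end{equation}
So (\ref{oneside}) bounds $\E\max_{\mathcal T}\|\Xi_{\mathcal T}\|_1$ up to a
factor of three. Let $\zeta=\max_t\|\Xi_t\|_{\op}$. Then $\E\zeta\le c$, because
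$0\preceq E_t\preceq\rho\E[H^*H|\F]/K$. For Hermitian $B$ with $\|B\|=1$,
\begin{equation}
\sum_t|\Tr(B\Xi_t)|^2\le2\zeta\sqrt N\max_{\mathcal T}\|\Xi_{\mathcal T}\|
\le2\zeta^{3/2}\sqrt{NT}\max_{\mathcal T}\|\Xi_{\mathcal T}\|_1^{1/2}.
\end{equation}
The maximum of the left-hand side is $\|\Xi\|_{\op}^2$, since the $\Xi_t$ are
Hermitian. H\"older's inequality now gives (\ref{goal_op}).

\emph{Choice of the test.} Let $\mathcal T$ be the first maximizer in
(\ref{oneside}) in some fixed order. Let $\Pi$ be the projection onto the span
of the eigenvectors of $\Xi_{\mathcal T}$ with negative eigenvalues. The
orthogonal projections have an $\epsilon$-net in operator norm that consists of
at most $(3/\epsilon)^{N^2}$ projections. Let $B$ be the net point nearest to
$\Pi$, and put $V=(\mathcal T,B)$. Then $V$ is a function of $\F$, and
\begin{equation}\label{rounding}
\E\Tr(\Xi_{\mathcal T})_-\le-\E\Tr(B\Xi_{\mathcal T})+2\rho NT\epsilon .
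\end{equation}
The entropy of $V$ is at most $J_0=T+N^2\ln(3/\epsilon)$, and (\ref{eps})
implies
\begin{equation}\label{J0}
(1+LT/K)J_0\le LTN\epsilon\ln(3/\epsilon)\le cLTN\sqrt\epsilon .
\end{equation}
By the unitary symmetry, $\Pi$ is uniformly distributed given $U$, $\mathcal T$,
and its rank. Hence $V$ carries much less information about $U$:
\begin{equation}\label{IUV}
I(U;V)\le T\ln2+\ln(N+1)\le\epsilon K .
\end{equation}

\emph{Fixed and adaptive tests.} Put $\delta=\epsilon^{3/16}L$. For a value
$v=(\mathcal T,B)$ of $V$, let $Z_v$ consist of the matrices
$\sqrt{\delta/K}X_tB$, $t\in\mathcal T$, in fresh standard noise. Put
$g(v)=I(X;\F,Z_v)$ and $g_{\mathrm{ad}}=I(X;\F,Z_V)$. For fixed $v$, $Z_v$ is
equivalent to a part of a side observation of strength $\delta\mathbf 1$.
Bounding the other part by (\ref{linear}), and using $\E E_t=e_tI$ and
(\ref{regular}), we get
\begin{equation}
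g(v)\ge f(\ell,R)+\delta\Tr B\sum_{t\in\mathcal T}e_t-cNT\delta^2/\mu .
\end{equation}
On the other hand, (\ref{linear}) gives
$g_{\mathrm{ad}}\le f(\ell,R)+\delta\E\sum_{t\in\mathcal T}\Tr(BE_t)$. Thus
\begin{equation}
-\E\Tr(B\Xi_{\mathcal T})\le\frac{\E g(V)-g_{\mathrm{ad}}}\delta
+cNT\epsilon^{1/16}.
\end{equation}
By (\ref{rounding}), the bound (\ref{oneside}) will follow from
\begin{equation}\label{transport}
\E g(V)-g_{\mathrm{ad}}\le cLTN\epsilon^{1/4}.
\end{equation}

\emph{Coupling.} Write $\mathcal SX=(K^{-1/2}S_tX_t)_t$ for the signal in the
$\ell$ rounds, and $W$ for their noise. Write
\begin{equation}
\mathcal D_vX=\bigl(\sqrt{R_t/K}X_t,\ \sqrt{\delta/K}\,1_{\{t\in\mathcal T\}}X_tB\bigr)_t
\end{equation}
for the signal in the other observations, and $W'$ for their noise. We have
$\|\mathcal D_v\|_{\op}^2\le3L/K$. Let $G=(H,S,W,W')$, which is a standard array
independent of $U$. For a candidate $X^\circ$, define
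\begin{equation}\label{energy}
\mathcal E_v(X^\circ;U,G)=\|W+\mathcal S(X-X^\circ)\|^2
+\|\mathcal D_v(X-X^\circ)\|^2-2\,\mathrm{Re}\langle W',\mathcal D_vX^\circ\rangle .
\end{equation}
Let $F_v(U,G)=-\ln\int e^{-\mathcal E_v}$, where $X^\circ$ is integrated against
the law of $X$. The information density of $X$ and $(\F,Z_v)$ is
$F_v-\|W\|^2+2\,\mathrm{Re}\langle W',\mathcal D_vX\rangle$. The same expression
holds with $v=V$, because $V$ is a function of $\F$. The last term has zero mean
in both cases, since the noise in $Z_V$ is independent of $(X,V)$. Hence
$g(v)=\E F_v(U,G)-\ell TN$ and $g_{\mathrm{ad}}=\E F_V(U,G)-\ell TN$.

We use two transportation inequalities. If $\mathsf P$ is a product of $K$
laws, then any law $\mathsf P'$ can be coupled to $\mathsf P$ so that at most
$\sqrt{KD(\mathsf P'\|\mathsf P)/2}$ coordinates differ on average
\cite{Marton86}. If $\mathsf P$ is the law of a standard array, there is a
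coupling with mean squared distance at most $D(\mathsf P'\|\mathsf P)$
\cite{Talagrand96}. Apply the first to $U$ given $V$, and the second to $G$
given $(U,V)$. Make the two couplings conditionally independent given $(U,V)$.
We obtain a copy $(\tilde U,\tilde G)$ of $(U,G)$ that is independent of $V$,
with $\tilde G$ independent of $(U,\tilde U,V)$. By (\ref{IUV}) and
$I(G;V|U)\le J_0$,
\begin{equation}\label{coupling}
\E|\{k:\tilde u_k\ne u_k\}|\le K\sqrt\epsilon,\qquad\E\|\tilde G-G\|^2\le J_0 .
\end{equation}
Draw $(U^\circ,H^\circ)$, and hence $X^\circ$, from the posterior given
$(\F,Z_V)$. Since $\E g(V)=\E F_V(\tilde U,\tilde G)-\ell TN$, Jensen's
inequality gives
\begin{equation}\label{jensen}
\E g(V)-g_{\mathrm{ad}}\le
\E\bigl[\mathcal E_V(X^\circ;\tilde U,\tilde G)-\mathcal E_V(X^\circ;U,G)\bigr].
\end{equation}

\emph{Change of the energy.} A posterior sample has the same joint law with the
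data as the true signal. Thus $(U^\circ,H^\circ)$ has the law of $(U,H)$, and
the residual $W+\mathcal S(X-X^\circ)$ is standard. It follows that the
residual, $\mathcal D_V(X-X^\circ)$, and $\mathcal D_VX^\circ$ all have mean
squared norm at most $cLTN$. We claim that the residual,
$\mathcal D_V(X-X^\circ)$, and $W'$ each change by an array of mean squared norm
at most $cLTN\sqrt\epsilon$ when $(U,G)$ is replaced by $(\tilde U,\tilde G)$.
By the Cauchy--Schwarz inequality, this claim, (\ref{energy}), and
(\ref{jensen}) imply (\ref{transport}).

For $W'$ the claim follows from (\ref{J0}) and (\ref{coupling}). Next, write
$\tilde X-X=D'+D''$, where
\begin{equation}
D_t'=\diag(\tilde u_{t,k}-u_{t,k})_k\,\tilde H,\qquad
D_t''=\diag(u_{t,k})_k\,(\tilde H-H).
\end{equation}
Then $\E\|D'\|^2\le4\rho KTN\sqrt\epsilon$ and $\E\|D''\|^2\le\rho TJ_0$. With
(\ref{J0}), this proves the claim for $\mathcal D_V(X-X^\circ)$.

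The residual changes by
\begin{equation}\label{change}
\tilde{\mathcal S}D'+\bigl[(\tilde W-W)+(\tilde{\mathcal S}-\mathcal S)(X-X^\circ)
+\tilde A(\tilde H-H)\bigr],
\end{equation}
where $\tilde A$ is the $\ell T\times K$ matrix obtained by stacking
$K^{-1/2}\tilde S_t\diag(u_{t,k})_k$. By independence,
$\E\|\tilde{\mathcal S}D'\|^2=(\ell/K)\E\|D'\|^2$, which is small enough. The
bracket in (\ref{change}) has norm at most $\Lambda\|\tilde G-G\|$, with
\begin{equation}
\Lambda=1+\sqrt{\rho/K}\,(\|H\|_{\op}+\|H^\circ\|_{\op})+\|\tilde A\|_{\op}.
\end{equation}
Given $U$, the entries of $\tilde A$ are independent Gaussians of variance at
most $\rho/K$. The tail bound therefore provides a number $\Lambda_0$ with
$\Lambda_0^2\le c(1+LT/K)$ and
$\E[\Lambda^41_{\{\Lambda>\Lambda_0\}}]\le c\Lambda_0^4e^{-K}$. Since $L\le K^2$
and $N,T\le K$, the array $G$ has at most $5K^4$ entries, and so
$\E\|\tilde G-G\|^4\le cK^8$. Consequently
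\begin{equation}
\E\bigl[\Lambda^2\|\tilde G-G\|^2\bigr]\le\Lambda_0^2(J_0+cK^4e^{-K/2})
\le cLTN\sqrt\epsilon ,
\end{equation}
by (\ref{J0}). This proves the claim, and hence Lemma~\ref{lemma_overlap}.

\section{Proof of Theorem~\ref{theorem}}\label{app_theorem}
\subsection{Extreme Loads}
Revealing $H$ does not decrease the information about $U$. Given $H$ and $S$,
each period is a linear Gaussian channel with $K$ independent inputs, whose
signatures have mean energy $LN/K$. The same holds for (\ref{simo}) with energy
at most $LN/K$. By Jensen's inequality and (\ref{easy}),
\begin{equation}\label{light}
0\le C,\ \Crs\le\frac K{LN}\ln\Bigl(1+\frac{\rho LN}K\Bigr)\le\sqrt{\frac{\rho K}{LN}} .
\end{equation}
Next, let $A$ be the $LT\times K$ matrix obtained by stacking
$K^{-1/2}S_t\diag(u_{t,k})_k$. Its columns $a_k$ are independent. Given $(U,S)$,
the signals at the $N$ antennas are i.i.d.\ Gaussian with covariance
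$\Sigma=I+AA^*\succeq I$. Therefore
\begin{equation}
\frac{I(U;Y|S)}N\le\ln\det\E\Sigma-\E\ln\det\Sigma
\le\frac12\E\|\Sigma-\E\Sigma\|^2\le\frac12\sum_k\E\|a_k\|^4 .
\end{equation}
For (\ref{simo}), put $b_k(r)=(L/K)\sum_tr_t|u_{t,k}|^2\le\rho LT/K$. Then
$I(u_k;\underline Y_k)\le N\E[b_k-\ln(1+b_k)]\le N\E b_k^2/2$. These bounds give
\begin{equation}\label{heavy}
0\le C,\ \Crs\le\rho^2LT/K .
\end{equation}

\subsection{Proof of (\ref{main1})}
Put $\lambda=(1/L+T/K)^{1/4}$. We may assume $\lambda\le1/2$, since $C$ and
$\Crs$ lie in $[0,\rho]$. If $K\le\lambda LN$ or $K\ge LT/\lambda$, then
(\ref{light}) or (\ref{heavy}) proves the assertion. Otherwise
$N/K\le\lambda^3$, $N/(LT)\le\lambda^2$, and $K\ge L^{3/4}$. Then
Lemma~\ref{lemma_core} applies with $\epsilon\le2\lambda^2$, and it evaluates
the first term in (\ref{chain}).

For the second term, apply Lemma~\ref{lemma_core} with the inputs fixed at each
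value of $U$. It shows that $I(H;Y|U,S)/(LTN)$ is within $c\lambda^{1/256}$ of
$\E\min_r\Phi_U(r)$, where $\Phi_U$ is (\ref{Phi0}) without the expectation.
The function $\ln(1+x)$ is $1$-Lipschitz on $[0,\infty)$ and vanishes at zero.
With independent uniform signs $\sigma_k$, symmetrization and the contraction
principle \cite{Ledoux91} give
\begin{equation}
\E\sup_r|\Phi_U(r)-\Phi_0(r)|\le\frac4{LT}\E\sup_r\Bigl|\sum_k\sigma_kb_k(r)\Bigr|
\le\frac4{KT}\sum_t\E\Bigl|\sum_k\sigma_k|u_{t,k}|^2\Bigr|\le\frac{4\rho}{\sqrt K}.
\end{equation}
In all cases, therefore,
\begin{equation}\label{main1s}
|C-\Crs|\le c(1/L+T/K)^{1/1024}.
\end{equation}
This implies (\ref{main1}).

\subsection{Proof of (\ref{main2})}
If $K<\sqrt L$, use (\ref{light}). Otherwise put $T_0=\lfloor K/\sqrt L\rfloor$.
For $T<2T_0$, the assertion follows from (\ref{main1s}).

Consider any block of length $T\ge T_0$. Both $I(H;Y|U,S)$ and
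$\sum_kI(h_k;\underline Y_k|u_k)$ are at most
$KN\ln(1+\rho LT/K)\le cLTN\cdot L^{-1/4}$. In particular,
$0\le\min\Phi_0\le cL^{-1/4}$. By the chain rule, $C$ and $\Crs$ are within
$cL^{-1/4}$ of their perfect-CSI counterparts
\begin{equation}
\frac{I(U;Y|S,H)}{LTN},\qquad
\min_r\Bigl\{\frac1{LTN}\sum_kI(u_k;\underline Y_k|h_k)+\frac1T\sum_t\psi(r_t)\Bigr\}.
\end{equation}
For independent symbols, each of these two quantities is an average over $t$ of
a term that involves period $t$ only. If $T\ge2T_0$, split the block into
sub-blocks with lengths in $[T_0,2T_0)$. Up to $cL^{-1/4}$, the difference
$C-\Crs$ is then a weighted average of the differences for the sub-blocks. Each
of those is at most $cL^{-1/2048}$ in absolute value by (\ref{main1s}).

\section{Proof of Proposition~\ref{prop_many}}\label{app_many}
\subsection{Reduction to a Rank-One Channel}
The derivative $\partial\Phi/\partial r_t$ is nonincreasing in $r_{t'}$ for
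$t'\ne t$, so $\Phi$ is submodular. Its set of minimizers is therefore closed
under coordinatewise maxima. It is also closed under permutations, because the
symbols are i.i.d. Hence some minimizer has the form $r\mathbf 1$ with a scalar
$r$. The same holds for $\Phi_0$. By the law of large numbers and (\ref{dual}),
\begin{equation}
\Phi_0(r\mathbf 1)\to\kappa\ln(1+pr/\kappa)+\psi(r)=\min_m\Psi(r,m).
\end{equation}
Let $I_1(g)$ be the mutual information between $(u_1,h_1)$ and the
$T\times N$ matrix with rows $\sqrt{g/T}\,u_{t,1}h_1$, observed in standard
noise. We show below that, as $N/T\to\nu\in(0,\infty)$,
\begin{equation}\label{rankone}
\frac{I_1(g)}N\to\min_{m\in(0,1]}\Bigl\{\frac{i(g\nu(1-m))}\nu+gpm+\psi(m)\Bigr\}.
\end{equation}
We have $\Phi(r\mathbf 1)=KI_1(rLT/K)/(LTN)+\psi(r)$ and $\nu=\kappa/\alpha$.
Both convergences are uniform in $r\in(0,1]$, since the information terms are
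uniformly Lipschitz. Minimizing over $r$ gives $\Crs\to C_\infty$. The remaining
assertions follow from (\ref{main2}).

\subsection{Evaluation of the Rank-One Channel}
Formula (\ref{rankone}) is the complex version of a known limit for rank-one
matrix estimation \cite{Miolane17}. We deduce it from the following case of
\cite[Theorem~1.1]{Chen22}. Let $x_1,\ldots,x_n$ be i.i.d.\ bounded row vectors
in $\mathbb R^d$, and let $\mathsf A$ be a fixed real matrix with $d^2$ rows.
Observe $\sqrt{2\tau/n}\,(x_j\otimes x_{j'})\mathsf A$ for all $j,j'$, in real
Gaussian noise of unit variance. Let $D_n$ be the divergence of the law of the
observations from that of the noise. Then
\begin{equation}\label{cmx}
\frac{D_n}n\to\sup_{q\succeq0}\inf_{b\succeq0}
\bigl\{\tau\Tr[\mathsf A\mathsf A^{*}(q\otimes q)]-\Tr(qb)+\chi(b)\bigr\}.
\end{equation}
Here $\chi(b)$ is the corresponding divergence for the single observation of
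$x_1\sqrt{2b}$. It is convex and continuously differentiable, with
$\nabla\chi\succeq0$ \cite[Section~2]{Chen22}.

One more row or column changes $I_1$ by $O(1)$, so it suffices to treat $T=an$
and $N=a'n$ with fixed integers $a$ and $a'$. Suppose first that the fading
coefficients are truncated to be bounded. Let $x_j$ list the real and imaginary
parts of $a$ symbols and of $a'$ fading coefficients. Let $\mathsf A$ form the
real and imaginary parts of all products of a symbol in $x_j$ and a coefficient
in $x_{j'}$, and put $\tau=g/a$. Direct expansion gives
$\Tr[\mathsf A\mathsf A^{*}(q\otimes q)]=xy$, where $x$ and $y$ are the traces of
the symbol block and the fading block of $q$.

For $b=\diag(\lambda I,\lambda'I)$, we have
$\chi(b)=\chi_u(\lambda)+\chi_h(\lambda')$, with
$\chi_u(\lambda)=a(p\lambda-i(\lambda))$ and the analogous $\chi_h$. Put
$\chi_u^\sharp(x)=\sup_{\lambda\ge0}\{\lambda x-\chi_u(\lambda)\}$, and define
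$\chi_h^\sharp$ likewise. Restricting the infimum to such $b$ bounds
(\ref{cmx}) from above by
\begin{equation}\label{scalar}
\sup_{x,y\ge0}\{\tau xy-\chi_u^\sharp(x)-\chi_h^\sharp(y)\}
=\sup_{0\le x\le ap}\{\chi_h(\tau x)-\chi_u^\sharp(x)\}
=\sup_{y\ge0}\{\chi_u(\tau y)-\chi_h^\sharp(y)\}.
\end{equation}
Conversely, take any $(x,y)$. Replacing $x$ by $x'=\chi_u'(\tau y)$, and then
$y$ by $y'=\chi_h'(\tau x')$, does not decrease the first expression in
(\ref{scalar}). The matrix $q=\nabla\chi(\diag(\tau yI,\tau x'I))$ has block
traces $x'$ and $y'$. By convexity, it attains the value at $(x',y')$ in
(\ref{cmx}). Hence (\ref{cmx}) equals (\ref{scalar}).

We now remove the truncation. Along a linear interpolation between two signals
$Z_0$ and $Z_1$ observed in standard noise, the divergence has derivative
$2\,\mathrm{Re}\,\E\langle\hat Z,Z_1-Z_0\rangle$, where $\hat Z$ is the
posterior mean of the interpolated signal. So the effect of truncation on $D_n/n$
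vanishes uniformly in $n$, and its effect on $\chi_h$ vanishes uniformly on
compact sets. By its middle expression, (\ref{scalar}) remains the limit for
Gaussian fading. In that case $\chi_h(\lambda)=a'(\lambda-\ln(1+\lambda))$. Thus
$\chi_h^\sharp(a'(1-m))=a'\psi(m)$ for $m\in(0,1]$, and $\chi_h^\sharp=\infty$
on $[a',\infty)$. Substituting into the last expression of (\ref{scalar}) and
using $I_1(g)=gpN-D_n$ gives (\ref{rankone}).

\section{Proof of Proposition~\ref{prop_sharp}}\label{app_sharp}
We first evaluate $C_\infty$. The quantity $p\lambda-i(\lambda)$ is the
divergence of the law of $\sqrt\lambda u+w$ from that of $w$. With an
independent copy $u'$ of $u$, Jensen's inequality and Hoeffding's lemma give
\begin{equation}
p\lambda-i(\lambda)\le\ln\E e^{2\lambda\mathrm{Re}(u^*u')}\le2p^2\lambda^2 .
\end{equation}
Since $\psi(m)\ge(1-m)^2/2$ and $4p^2\le\alpha\kappa$, the first minimum in
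(\ref{Cinf}) is attained at $m=1$. Hence $C_\infty=\ln(1+p)-\min\Psi$.

Put $n=LT$. As $|u|^2=p$, the matrix $A$ of Appendix~\ref{app_theorem} has
i.i.d.\ Gaussian entries given $U$. Thus $I(H;Y|U,S)/N$ is the information in a
system with one antenna, one period of $n$ chips, and deterministic inputs. By
Lemma~\ref{lemma_core}, $I(H;Y|U,S)/(nN)\to\min\Psi$ for every fixed $L$.

Let $\bar Y$ be the $n\times N$ matrix obtained by stacking $Y_t/\sqrt{1+p}$,
and let $\bar D$ be the divergence of its law from the standard law. Dropping
the conditioning on $S$ in the output entropy gives
$I(X;Y|S)\le nN\ln(1+p)-\bar D$. By (\ref{chain}) and $N/n\to\kappa/(\alpha L)$,
it suffices to show that $\liminf\bar D/N^2$ is bounded below by a positive
constant that does not depend on $L$.

Given $(U,H)$, the rows of $\bar Y$ are i.i.d.\ Gaussian with covariance
$\bar\Sigma=(I+pH^*H/K)/(1+p)$. Consider the statistic
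$\Theta=\|\bar Y\|^2/n-\ln\det(\bar Y^*\bar Y)$, and let $\E_0$ denote
expectation under the standard law. Since $\E\bar\Sigma=I$,
\begin{equation}
\E\Theta-\E_0\Theta=-\E\ln\det\bar\Sigma=\E\Tr\psi(\bar\Sigma).
\end{equation}
The spectrum of $H^*H/K$ tends to the Mar\v{c}enko--Pastur law with mean one and
variance $\lim N/K=1/(\alpha L)$. Its support lies in
$[0,(1+\alpha^{-1/2})^2]$. Hence $\E\Theta-\E_0\Theta\ge c_1N^2/K$ for large
systems, where $c_1>0$ depends only on $p$ and $\alpha$.

Under the standard law, $\bar Y^*\bar Y$ is a complex Wishart matrix. In terms
of the gamma function,
\begin{equation}
\E_0e^{\theta\Theta}=\Bigl(1-\frac\theta n\Bigr)^{-N(n-\theta)}
\prod_{j=0}^{N-1}\frac{\Gamma(n-j-\theta)}{\Gamma(n-j)} .
\end{equation}
We have $N\le n/4$ for large systems, because $4\kappa<\alpha$. Using
$(\ln\Gamma)''(x)\le1/(x-1)$, we find for $0\le\theta\le n/4$ that
\begin{equation}
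\frac{d^2}{d\theta^2}\ln\E_0e^{\theta\Theta}
\le\sum_{j=1}^{N}\Bigl(\frac1{n-\theta-j}-\frac1{n-\theta}\Bigr)\le\frac{3N^2}{n^2}.
\end{equation}
The Donsker--Varadhan inequality with $\theta=\vartheta n$ and
$0<\vartheta\le1/4$ now gives
\begin{equation}
\bar D\ge\theta\E\Theta-\ln\E_0e^{\theta\Theta}
\ge N^2\Bigl(c_1\vartheta\frac nK-\frac32\vartheta^2\Bigr).
\end{equation}
Since $n/K\to1/\kappa$, a small $\vartheta$ that does not depend on $L$
completes the proof.

\end{document}
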